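\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\Cost}{\mathbf{J}}
\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[prop]{Definition}
\newtheorem{example}[prop]{Example}
\theoremstyle{remark}
\newtheorem{remark}[prop]{Remark}

\title{Which Optimizers Are Random Function Descent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

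\begin{abstract}
Random Function Descent (RFD) moves to the minimizer of the posterior mean of a
random cost function, given one value and one gradient. For isotropic Gaussian
priors this is gradient descent. We ask the inverse question: which optimizers
are RFD for some stationary Gaussian prior? Every continuous, odd and scale
invariant update rule, even gradient ascent, turns out to be RFD up to an
arbitrarily small error, and Adam without memory is RFD exactly. For matrix
parameters, invariance under left and right rotations removes this freedom: RFD
must follow every gradient of large stable rank, uniformly over all covariances.
The orthogonalized step of Muon fails even without this invariance. On
\(n\times n\) matrices it obtains at most a fraction \(\frac{8}{3\pi}+o(1)\) of
the expected decrease of one fixed randomized gradient step, simultaneously for
all priors with white gradient, and this constant is sharp. For other priors it
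can be RFD only if the gradient covariance has condition number
\(e^{\Omega(\sqrt n)}\). Muon does arise as RFD when the anisotropy is hidden
from the optimizer, which makes the prior non-Gaussian.
\end{abstract}

\section{Introduction}

An optimizer can be justified by exhibiting a distribution over cost functions
under which its step is the best one on average. Benning and D\"oring
\cite{rfd,thesis} carried this out for gradient descent. They defined Random
Function Descent (RFD) as the minimizer of the expected cost given the current
value and gradient, and proved that it follows the gradient for every isotropic
Gaussian prior. A linear change of coordinates gives gradient descent with a
fixed preconditioner.

The optimizers used to train large models act on the gradient non-linearly.
Without its moving averages, Adam \cite{adam} takes the sign of every entry.
Muon \cite{muon}, like spectral descent before it \cite{carlson}, replaces every
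singular value of a gradient matrix by one. In the worst-case framework the two
are analogous: they are steepest descent for the maximum norm and the operator
norm \cite{bernstein}. Neither is covered by \cite{rfd}, where the square root in
Adam's denominator is left unexplained. So we turn the derivation around and ask
\emph{which update rules are RFD for some prior}. The analogy between Adam and
Muon breaks down in the answer.

Several one-step justifications of Muon exist. Closest to our question is the
isotropic curvature model of Su \cite{su}, which adds a penalty
\(\E_\zeta H(\|D\zeta\|)\) on the step \(D\) to the linearized cost, with \(\zeta\)
uniform on the sphere. Its solution flattens the spectrum of the gradient if
\(H\) grows super-quadratically, and is Muon if \(H\) has a strong enough kink.
Davis and Drusvyatskiy \cite{davis} compare the guaranteed decrease of spectral
and Euclidean steps, and Kim et al.\ \cite{kim} argue heuristically for the
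one-step optimality of a variant of Muon in an associative memory model. Bayesian
filtering has been used to derive Adam \cite{aitchison} and Muon
\cite{parshakova}, with a prior on a latent parameter or direction. In RFD the
prior is on the cost function itself, and the role of the penalty is played by a
covariance, which has to be positive definite. We determine how much this
constraint excludes. An inverse question of a similar kind was asked for natural
gradient descent in \cite{shoji}.

\paragraph*{Our contributions and outline}
The main results are \textbf{universality} under finite symmetry groups
(Theorem~\ref{thm: universal}), \textbf{rigidity} under the symmetry group of a
matrix layer (Theorem~\ref{thm: rigid}), and the \textbf{inadmissibility} of Muon
(Theorems~\ref{thm: white} and \ref{thm: aniso}). The last three hold for all
twice differentiable covariances of the stated kind, which may depend on the
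dimension and mix any number of length scales.
\begin{description}
\item[Sec.~\ref{sec: setting}] We state RFD for general stationary priors.
\item[Sec.~\ref{sec: finite}] We obtain memoryless Adam exactly and all other
rules approximately.
\item[Sec.~\ref{sec: matrix}] We show that matrix symmetry forces gradient descent.
\item[Sec.~\ref{sec: muon}] We rule out Muon for Gaussian priors and recover it,
with its square root, for mixtures of them.
\item[Sec.~\ref{sec: limitations}] We state what remains open.
\end{description}
Proofs are in Appendix~\ref{sec: proofs}, and the estimates they rest on in
Appendix~\ref{sec: technical}.

\section{Random function descent without isotropy}\label{sec: setting}

A \emph{stationary Gaussian prior} on \(\R^d\) is a Gaussian random function
\(\Cost\) with constant mean \(\mu\) and \(\Cov(\Cost(x),\Cost(y))=K(x-y)\). We
always assume that \(K\in C^2\), so that the gradient exists in mean square, and
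that its covariance \(\Lambda=-\nabla^2K(0)\) is invertible. The gradient is
\emph{white} if \(\Lambda\) is a multiple of the identity. By Bochner's theorem
there is a finite measure \(\rho\) with finite second moment such that
\[
	\gamma(x):=K(0)-K(x)=\int\bigl(1-\cos\langle\omega,x\rangle\bigr)\rho(d\omega).
\]
At the current parameter \(w\) we observe
\[
	a=\mu-\Cost(w)\qquad\text{and}\qquad G=\nabla\Cost(w).
\]
These are independent, and \(\Cov(\Cost(w-D),G)=\nabla K(D)\). By Gaussian
regression the expected decrease \(\Cost(w)-\E[\Cost(w-D)\mid a,G]\) of a step
\(D\) equals
\begin{equation}\label{eq: decrease}
	\Delta(a,G;D)=\bigl\langle\Lambda^{-1}G,\nabla\gamma(D)\bigr\rangle-\frac{a}{K(0)}\gamma(D).
\end{equation}

\begin{definition}[RFD step, \cite{rfd}]
An RFD step for the observation \((a,G)\) is a maximizer \(D\) of the expected
decrease.
\end{definition}

Since \(\Delta(a,G;D)=\langle G,D\rangle+o(\|D\|)\), the supremum of
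\eqref{eq: decrease} is positive for \(G\ne0\). It is always finite.

\paragraph*{Necessary conditions}
RFD steps do not change when \((a,G)\) is multiplied by a positive number. They
are also equivariant under every orthogonal map that preserves \(K\). As \(K\) is
even, they are odd in \(G\).

\paragraph*{Notation}
Matrices have size \(m\times n\) with \(m\ge n\), unless stated otherwise. We write
\(\|\cdot\|\) for the Euclidean (Frobenius) norm, \(\|\cdot\|_\op\) for the operator
norm and \(\|\cdot\|_*\) for the nuclear norm. We set \(|G|=(G^TG)^{1/2}\) and, for
full rank, \(\polar(G)=G|G|^{-1}\). By \emph{Muon} we mean the step
\(\eta\polar(G)\), without momentum. The letters \(c,C\) denote positive absolute
constants that may change from line to line.

\section{Finite symmetry: almost every optimizer is RFD}\label{sec: finite}

Entrywise optimizers commute with permutations and sign changes of the
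coordinates. The simplest priors with these symmetries are the additive ones,
which are familiar from high dimensional Bayesian optimization
\cite{kandasamy}. They split RFD into one dimensional problems, and the Mat\'ern
step size of \cite[Table~1]{rfd} becomes a well-known formula.

\begin{prop}[Memoryless Adam is RFD]\label{prop: adam}
Let \(K(x)=\sum_{i=1}^d(1+|x_i|/\eta)e^{-|x_i|/\eta}\) with \(\eta>0\). If \(a\ge0\)
and all \(G_i\ne0\), then the unique RFD step is
\[
	D_i=\eta\,\frac{G_i}{\sqrt{G_i^2}+\varepsilon}\qquad\text{with}\qquad\varepsilon=\frac{a}{\eta d}.
\]
\end{prop}

This is Adam with \(\beta_1=\beta_2=0\), including the square root and the
stabilizing constant. For \(a=0\), the typical situation at initialization, it is
sign descent. One may hope that only sensible rules can be obtained in this way.
But the necessary conditions of Section~\ref{sec: setting} are essentially the
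only ones.

\begin{theorem}[Universality]\label{thm: universal}
Let \(\cH\subset O(d)\) be a finite group containing \(-I\), let \(a_0>0\), and let
\(\delta:[-a_0,a_0]\times S^{d-1}\to\R^d\) be continuous with
\(\delta(a,hu)=h\delta(a,u)\) for all \(h\in\cH\). For every \(\varepsilon>0\) there is
an \(\cH\)-invariant covariance \(K\in C^\infty\) with \(K(0)=1\) and \(\Lambda=I\) with
the following property. Whenever \(G\ne0\) and \(|a|\le a_0\|G\|\), an RFD step
exists, and every RFD step \(D\) satisfies
\[
	\Bigl\|D-\delta\bigl(\tfrac{a}{\|G\|},\tfrac{G}{\|G\|}\bigr)\Bigr\|\le\varepsilon.
\]
\end{theorem}

A bump of \(K\) away from the origin must be paid for by a larger bump at the
origin to keep \(K\) positive definite. The proof stacks such bumps over many
dyadic scales, as in a Weierstrass function. Their slopes add up at finitely many
prescribed steps. Near the origin they do not, because there they occur at
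different radii.

\begin{remark}[What a prior explains]
The theorem covers gradient ascent, \(\delta(a,u)=-u\), and any continuous step
size schedule. So the existence of a prior that reproduces a heuristic to high
accuracy is no evidence for that heuristic. The content of such a derivation lies
in the assumptions made about the prior.
\end{remark}

\section{Matrix symmetry: only gradient descent is RFD}\label{sec: matrix}

For a weight matrix, the natural uniformity assumption is that neither its inputs
nor its outputs have a preferred orthonormal basis. This is also the symmetry of
Muon and of the model in \cite{su}.

\begin{definition}[Bi-invariance]
A prior on \(\R^{m\times n}\) is bi-invariant if \(W\mapsto\Cost(UWV^T)\) has the
same distribution as \(\Cost\) for all \(U\in O(m)\) and \(V\in O(n)\).
\end{definition}

This is far weaker than isotropy. An isotropic covariance is a function of one
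variable, while a bi-invariant one is a function of \(n\) singular values. In view
of Proposition~\ref{prop: adam} one might expect that a suitable choice yields
any reasonable function of the spectrum. The opposite is true.

\begin{theorem}[Rigidity]\label{thm: rigid}
For every bi-invariant stationary Gaussian prior, all \(a\ge0\) and all \(G\ne0\),
every RFD step \(D\) satisfies
\[
	\Bigl\|\frac{D}{\|D\|}-\frac{G}{\|G\|}\Bigr\|\le C\Bigl(\frac{\|G\|_\op}{\|G\|}\Bigr)^{1/10}.
\]
\end{theorem}

The bound depends only on the stable rank \(\|G\|^2/\|G\|_\op^2\). Under the prior,
\(G\) has iid Gaussian entries and stable rank of order \(n\). So the angle between
RFD and the gradient tends to zero in probability as \(n\to\infty\), for
\emph{every} sequence of bi-invariant priors. For square matrices the cosine
between Muon and the gradient tends to \(\frac{8}{3\pi}\approx0.85\). No covariance
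can therefore play the role of the kink in \cite{su}.

For one frequency \(\omega\) of moderate size, the reason is a central limit theorem
for linear functions of Haar matrices \cite{meckes}. The difficulty is uniformity
in \(K\), since the priors of Theorem~\ref{thm: universal} operate at very high
frequencies, where a normal approximation gives no information. Two further facts
exclude them. The optimal expected decrease controls the tail of \(\rho\), and the
Fourier transform of every orbit \(\{UDV^T\}\) decays at a polynomial rate that does
not depend on the dimension.

The stable rank in Theorem~\ref{thm: rigid} cannot be replaced by \(n\).

\begin{example}[Spectral clipping]\label{ex: clipping}
For \(k\in\mathbb N\), the function \(K(D)=\det(I+D^TD)^{-k/2}\) is a bi-invariant
covariance, because it equals \(\E e^{-\|DX\|^2/2}\) for a standard Gaussian
\(n\times k\) matrix \(X\). Here
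\[
	\Delta(a,G;D)+a=K(D)\bigl(a+\langle G,D(I+D^TD)^{-1}\rangle\bigr).
\]
Let \(a\ge0\). Replacing a singular value \(x>1\) of \(D\) by \(1/x\) increases \(K\) and
preserves the second factor. By von Neumann's trace inequality and the first order
condition, an RFD step thus has the singular vectors of \(G\), and its singular
values \(x_i\in[0,1)\) satisfy
\[
	x_i\,\frac{1+x_i^2}{1-x_i^2}=\text{const}\cdot\sigma_i(G).
\]
Large singular values are softly clipped. For a gradient of rank two with distinct
positive singular values, the angle to \(G\) is positive and independent of \(m,n\).
\end{example}

\section{Muon case study}\label{sec: muon}

We now drop bi-invariance. By Theorem~\ref{thm: universal}, there are RFD rules
arbitrarily close to any continuous, odd approximation of Muon. Nevertheless Muon
itself stays a fixed distance from optimality.

\subsection{Muon is inadmissible}

Averaging \eqref{eq: decrease} over the observation, let
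\[
	\Gamma_{\mathrm{Muon}}(\eta)=\E\,\Delta\bigl(a,G;\eta\polar(G)\bigr),
	\qquad
	\Gamma_{\mathrm{GD}}(t)=\E\,\Delta\bigl(a,G;tG/\|G\|\bigr).
\]
For a standard Gaussian \(m\times n\) matrix \(Z\), put
\(\chi_{m,n}=\E\|Z\|_*/(\sqrt n\,\E\|Z\|)\le1\). By the quarter circle law \cite{mp},
\[
	\chi_{n,n}\to\frac1\pi\int_0^2x\sqrt{4-x^2}\,dx=\frac{8}{3\pi}.
\]

\begin{theorem}[Inadmissibility]\label{thm: white}
For all \(m\ge n\ge4\) and \(\eta>0\) there is a probability distribution \(\nu\) on
\((0,\eta\sqrt n]\) such that, for every stationary Gaussian prior on
\(\R^{m\times n}\) with white gradient,
\[
	|\Gamma_{\mathrm{Muon}}(\eta)|\le\bigl(\chi_{m,n}+Cn^{-1/10}\bigr)\int\Gamma_{\mathrm{GD}}(t)\,\nu(dt),
\]
and the integral is positive.
\end{theorem}

The distribution \(\nu\) does not depend on the prior. For large square matrices, a
single randomized gradient step is thus strictly better than Muon under all these
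priors at once, which is inadmissibility in the sense of decision theory. For
isotropic priors, \(\nabla\gamma(D)\) is parallel to \(D\) and
\(\Gamma_{\mathrm{Muon}}(\eta)=\chi_{m,n}\Gamma_{\mathrm{GD}}(\eta\sqrt n)\). So the
constant is sharp. For \(m=n\to\infty\),
\[
	\sup_{\text{priors with white gradient}}\;
	\frac{\sup_{\eta>0}\Gamma_{\mathrm{Muon}}(\eta)}{\sup_{t>0}\Gamma_{\mathrm{GD}}(t)}
	\longrightarrow\frac{8}{3\pi}.
\]
Nothing similar holds for sign descent. Under the prior of
Proposition~\ref{prop: adam}, whose gradient is white, it is the best of all rules
that depend only on \(G\).

\subsection{Known anisotropy does not help}

The success of Muon is often attributed to ill-conditioning \cite{davis}, so we
next allow an arbitrary gradient covariance.

\begin{theorem}[Arbitrary gradient covariance]\label{thm: aniso}
Consider any stationary Gaussian prior on \(\R^{m\times n}\), and let \(\kappa\) be the
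condition number of \(\Lambda\). For all \(a\ge0\) and \(\eta,\sigma>0\) there is a
matrix \(G\) with singular values \(\sigma,\frac\sigma n,\dots,\frac\sigma n\) such that
\[
	\Delta\bigl(a,G;\eta\polar(G)\bigr)\le C\,\frac{1+\log\kappa}{\sqrt n}\,\sup_D\Delta(a,G;D).
\]
\end{theorem}

Hence Muon can be RFD only if \(\kappa\ge e^{c\sqrt n-1}\). This holds even if we
ask for agreement at a single value of \(a\) and let \(\eta\) depend on the singular
values of \(G\). The order \(n^{-1/2}\) is optimal. For the squared exponential
covariance with unit length scale, \(a=0\) and \(\eta=n^{-1/2}\), Muon obtains the
fraction \(\|G\|_*/(\sqrt n\|G\|)\ge n^{-1/2}\) of the optimal decrease.

\subsection{Hidden anisotropy explains Muon}

A Gaussian prior fixes the geometry of the cost in advance. If the geometry is
random, the gradient also carries information about it, and this changes the
answer. The two priors below are stationary and bi-invariant mixtures of Gaussian
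priors. RFD still maximizes the conditional expected decrease.

\begin{prop}[Muon is RFD for non-Gaussian priors]\label{prop: hidden}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let \(\mathbf f\) be the prior of Proposition~\ref{prop: adam} on \(\R^n\), and
let \(\Cost(W)=\mathbf f(\diag(U^TWV))\) with independent Haar matrices \(U,V\).
Almost surely on \(\{a\ge0\}\),
\[
	D=\eta\,G\bigl(|G|+\tfrac{a}{\eta n}I\bigr)^{-1}
\]
is an RFD step. At \(a=0\) this formula is Muon.
\item Let \(\Cost(W)=\mathbf g(WX)\), where \(X\) is a standard Gaussian \(n\times k\)
matrix with \(k\ge n\), and \(\mathbf g\) is an independent stationary Gaussian prior
with covariance \(e^{-\|\cdot\|^2/2}\). Fix \(a\in\R\) and \(G\) of full rank. Then RFD
steps \(D_t\) for the observation \((a,tG)\) exist for large \(t\), and
\[
	\sqrt{\|tG\|_*}\;D_t\to\polar(G)\qquad(t\to\infty).
\]
\end{enumerate}
\end{prop}

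\begin{remark}[The square root]
Part (b) models a linear layer whose inputs \(X\) the optimizer does not see. Given
\(\Sigma=XX^T\), this is a geometric anisotropy in the sense of
\cite[Sec.~E.1]{rfd}, with RFD direction \(G\Sigma^{-1}\). The moment estimate of
\(\Sigma\) is proportional to \(G^TG\). The posterior instead splits a large gradient
evenly between large inputs and a steep \(\mathbf g\), and concentrates at
\((G^TG)^{1/2}\). This is the balancing behind the identity
\(\|G\|_*=\min_{G=ZX^T}\frac12(\|Z\|^2+\|X\|^2)\) used in \cite{srebro}.
\end{remark}

\begin{remark}[Second moments cannot see Muon]
In \cite[Sec.~E.3]{rfd}, non-Gaussian priors are handled with the best linear
unbiased estimator, which amounts to using the Gaussian prior with the same
covariance. For both priors above, Theorem~\ref{thm: rigid} then returns gradient
descent whenever the stable rank is large. In (b) the covariance is that of
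Example~\ref{ex: clipping}.
\end{remark}

\section{Limitations and extensions}\label{sec: limitations}

Like RFD itself, our results concern one step without memory, and the matrix
results treat a single weight matrix. They do not rank optimizers on real
networks, and we ran no experiments. Three mathematical questions remain.
\begin{enumerate}
\item We do not know whether Muon can be RFD for a Gaussian prior whose condition
number exceeds \(e^{c\sqrt n}\).
\item We did not optimize the exponent \(1/10\) or compute the constants. In
particular we do not know the smallest \(n\) for which Muon is inadmissible.
\item Finite groups and \(O(m)\times O(n)\) behave in opposite ways. It would be
interesting to characterize the groups that force gradient descent.
\end{enumerate}

\section{Conclusion}

Stationary Gaussian priors can imitate almost any update rule, and they produce
memoryless Adam exactly. Once they share the symmetry of a matrix layer, they
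produce only gradient descent on gradients of large stable rank. Unless they are
extremely ill-conditioned, they do not produce Muon even without this symmetry. A
random function theory of matrix optimizers should therefore give up either
stationarity or Gaussianity. Proposition~\ref{prop: hidden} shows that giving up
the second is enough, and suggests RFD with a posterior over the anisotropy as a
way to design such optimizers.

\appendix

\section{Proofs}\label{sec: proofs}

\subsection{Section~\ref{sec: finite}: Finite symmetry}

\begin{proof}[Proof of Proposition~\ref{prop: adam}]
We have \(K(0)=d\), \(\Lambda=\eta^{-2}I\) and
\(\partial_i\gamma(D)=\eta^{-2}D_ie^{-|D_i|/\eta}\). Therefore
\[
	\Delta(a,G;D)+a=\sum_{i=1}^d\bigl(G_iD_i+\varepsilon(\eta+|D_i|)\bigr)e^{-|D_i|/\eta}.
\]
Each summand is maximized with \(D_i\) of the same sign as \(G_i\). Its derivative in
\(x=|D_i|\) is then \(\bigl(|G_i|-(|G_i|+\varepsilon)x/\eta\bigr)e^{-x/\eta}\), which
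changes sign only at \(x=\eta|G_i|/(|G_i|+\varepsilon)\).
\end{proof}

Fix a smooth, radial, compactly supported function \(\beta\) on \(\R^d\) with Fourier
transform \(\hat\beta\ge0\), \(\beta(0)=1\) and \(\nabla^2\beta(0)=-I\). A rescaled
self-convolution of a radial bump function will do.

\begin{lemma}[Prescribing slopes]\label{lem: slopes}
Let \(\cH\ni-I\) be a finite orthogonal group acting on a finite set \(Z\). Let
\(z\mapsto x_z\) and \(z\mapsto v_z\) be equivariant maps into \(\R^d\), with the \(x_z\)
distinct and non-zero. For all small \(\theta>0\) there is a smooth, compactly
supported, \(\cH\)-invariant, positive definite function \(K_1\) such that
\begin{enumerate}[label=(\roman*)]
\item \(|K_1|\le\theta\), and \(-\nabla K_1(x_z)=v_z\) for all \(z\),
\item \(-\nabla K_1(x)\) is within \(\theta\) of the segment \([0,v_z]\) if
\(\|x-x_z\|\le\theta\),
\item \(\|\nabla K_1(x)\|\le\theta\) for all other \(x\).
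\end{enumerate}
\end{lemma}

\begin{proof}
Let \(\theta\) be so small that the \(\theta\)-balls around \(0\) and the \(x_z\) are
disjoint. With \(T=\sum_z\|v_z\|\) and \(\beta_0=\beta-\tr\nabla^2\beta\), define
\[
	k_r(x)=rT\beta_0\Bigl(\frac xr\Bigr)+r\sum_z\Bigl\langle v_z,\nabla\beta\Bigl(\frac{x-x_z}r\Bigr)\Bigr\rangle.
\]
This function is \(\cH\)-invariant, hence even, so its Fourier transform is real. It
equals
\[
	r^{d+1}\hat\beta(r\omega)\Bigl(T(1+r^2\|\omega\|^2)+r\sum_z\langle v_z,\omega\rangle\sin\langle\omega,x_z\rangle\Bigr)\ge0.
\]
Choose \(r_0\) such that for \(r\le r_0\) all bumps are supported in their
\(\theta\)-balls and \(|k_r|\le\theta\). Then \(K_1=\frac1L\sum_{l=1}^Lk_{2^{-l}r_0}\)
satisfies (i). For any smooth compactly supported \(\Phi\),
\[
	\sup_y\sum_{l\ge1}\bigl\|\Phi(2^ly)-\Phi(0)\mathbf 1_{\|2^ly\|\le1}\bigr\|<\infty,
\]
since the terms with \(\|2^ly\|\le1\) are dominated by a geometric series and only
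boundedly many others are non-zero. For \(\Phi=\nabla\beta_0\), which vanishes at
zero, this gives \(\nabla K_1=O(1/L)\) on the ball around the origin. For
\(\Phi=-\nabla^2\beta\,v_z\) it shows that \(-\nabla K_1\) is within \(O(1/L)\) of
\([0,v_z]\) on the ball around \(x_z\). Take \(L\) large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: universal}]
By scale invariance we may assume \(\|G\|=1\) and \(|a|\le a_0\).

\textbf{Step 1: A finite menu of steps.}
For small \(r>0\), let \(\mathcal T\subset[-a_0,a_0]\) and \(\mathcal U\subset S^{d-1}\)
be finite \(r\)-nets, where \(\mathcal U\) is \(\cH\)-invariant and \(\cH\) acts freely on
it. This is possible because vectors with trivial stabilizer are dense. For
\(z=(t,u)\in Z:=\mathcal T\times\mathcal U\) and a constant \(b>a_0^2\), put
\[
	v_z=\bigl(b-\tfrac{t^2}2\bigr)u,\qquad S_z=at+\langle G,v_z\rangle.
\]
If \(z\) maximizes \(S_z\), then \(u\) maximizes \(p=\langle G,u\rangle\) over
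\(\mathcal U\). So \(\|u-G\|\le r\) and \(p\ge1-r^2/2\). Moreover \(t\) maximizes
\(at-pt^2/2\), so it is a point of \(\mathcal T\) closest to \(a/p\), and
\(|t-a|\le r+2a_0r^2\). We fix \(r\), independently of \(b\), so small that this implies
\(\|\delta(z)-\delta(a,G)\|\le\varepsilon/4\). Since \(\cH\) acts freely on \(Z\), a
generic choice on orbit representatives gives equivariant, distinct, non-zero
points \(x_z\) with \(\|x_z-\delta(z)\|\le\varepsilon/4\).

\textbf{Step 2: Values.}
For \(r_1\) so small that the supports are disjoint, let
\[
	K_0(x)=a_0|Z|\,\beta\Bigl(\frac x{r_1}\Bigr)+\sum_{z=(t,u)}t\,\beta\Bigl(\frac{x-x_z}{r_1}\Bigr).
\]
It is \(\cH\)-invariant, its Fourier transform is non-negative, and \(K_0(x_z)=t\),
\(\nabla K_0(x_z)=0\). Let \(M=\sup(a_0|K_0|+\|\nabla K_0\|)\). Fix \(b\) so large that
\(\max_zS_z\ge M+1\) for all \((a,G)\). By compactness there is \(\theta_0\in(0,1)\) such
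that for all \((a,G)\)
\begin{equation}\label{eq: near max}
	S_z\ge\max_{z'}S_{z'}-\theta_0\quad\implies\quad\|\delta(z)-\delta(a,G)\|\le\varepsilon/2.
\end{equation}

\textbf{Step 3: Slopes and whitening.}
Take \(K_1\) from Lemma~\ref{lem: slopes} with \(\theta<1\), and let
\(\Lambda'=-\nabla^2(K_0+K_1)(0)\), which commutes with \(\cH\). For
\(\lambda>\|\Lambda'\|_\op+(K_0+K_1)(0)+1\) put
\[
	K_2(x)=r_2^2\,\beta\bigl((\lambda I-\Lambda')^{1/2}x/r_2\bigr),
\]
with \(r_2\) so small that \(|K_2|,\|\nabla K_2\|\le\theta\). Let
\(\tilde K=K_0+K_1+K_2\). Then \(K=(\tilde K+\lambda-\tilde K(0))/\lambda\) is a smooth
\(\cH\)-invariant covariance with \(K(0)=1\) and \(\Lambda=I\).

By \eqref{eq: decrease}, its RFD steps are the maximizers of the compactly
supported function \(f=a\tilde K-\langle G,\nabla\tilde K\rangle\). As \(\theta\to0\), we
have uniformly in \((a,G)\) that
\begin{itemize}
\item \(f(x_z)=S_z+o(1)\),
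\item \(f\le\max\{S_z,at\}+o(1)\le\max\{S_z,M\}+o(1)\) on the \(\theta\)-ball around \(x_z\),
\item \(f\le M+o(1)\) outside of these balls.
\end{itemize}
So for small \(\theta\le\varepsilon/4\) the maximum is attained, and only within
\(\theta\) of points \(x_z\) that satisfy the premise of \eqref{eq: near max}. The
triangle inequality finishes the proof.
\end{proof}

\subsection{Section~\ref{sec: matrix}: Matrix symmetry}

From now on \(U\in O(m)\) and \(V\in O(n)\) are independent Haar matrices, and
\(\partial_A\) is the derivative in direction \(A\). For a frequency
\(\omega\in\R^{m\times n}\) let
\[
	\phi_\omega(D)=\E\cos\langle\omega,UDV^T\rangle,\qquad s=s(\omega)=\frac{\|\omega\|}{\sqrt{mn}}.
\]
We also use three scalar functions, each set to zero when \(u=0\) or \(st=0\):
\[
	\zeta(u)=\min\{1,u^2\},\qquad\psi(u)=\min\{u,u^{-1/4}\},\qquad
	e_\epsilon(s,t)=s\min\{\epsilon st,(st)^{-1/4}\}.
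\]

\begin{proof}[Proof of Theorem~\ref{thm: rigid}]
Let \(\|G\|=1\) and \(\epsilon=\|G\|_\op\). We may assume that \(\epsilon\) is below a
small absolute constant, since otherwise there is nothing to prove. As
\(\epsilon\ge n^{-1/2}\), this ensures \(m\ge4\). Bi-invariance gives
\(K=\int\phi_\omega\,d\rho\), hence \(\Lambda=\lambda I\) with \(\lambda=\int s^2d\rho\).
With \(\alpha=a\lambda/K(0)\ge0\), we have
\[
	\lambda\Delta(a,G;D)=\int\Delta_\omega(D)\,d\rho,\qquad
	\Delta_\omega(D):=-\partial_G\phi_\omega(D)-\alpha\bigl(1-\phi_\omega(D)\bigr).
\]
Let \(D\) be an RFD step and \(N>0\) the maximum of this integral. Write \(D=tG+P\) with
\(P\perp G\), and let \(\ell=\|D\|>0\).

\textbf{Step 1: The optimum controls the spectral measure.}
The function \(f(r)=\gamma(rG)\) satisfies \(f(0)=0\) and \(f'-\alpha f\le N\). Thus
\(f(r)\le Nre^{\alpha r}\). Lemma~\ref{lem: orbit}(i) and Lemma~\ref{lem: scalar}(a)
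yield, for all \(r>0\),
\begin{equation}\label{eq: tail}
	\int\zeta(sr)\,d\rho\le CNre^{\alpha r},\qquad\int s\psi(sr)\,d\rho\le CNe^{\alpha r}.
\end{equation}

\textbf{Step 2: The step is not too long.}
By Lemma~\ref{lem: orbit}(i) and (ii),
\(\Delta_\omega(D)\le Cs\psi(s\ell)-c\alpha\zeta(s\ell)\). If \(\alpha\ell\) exceeds a
large constant, Lemma~\ref{lem: scalar}(c) bounds this by
\(C(\alpha\ell)^{-1/4}s\psi(s/\alpha)\). Integrating with \eqref{eq: tail} gives
\(N\le C(\alpha\ell)^{-1/4}N\). So in any case \(\alpha\ell\le C\). By
Lemma~\ref{lem: scalar}(b) and \eqref{eq: tail} it follows that
\begin{equation}\label{eq: error}
	\int e_\epsilon(s,r)\,d\rho\le C\epsilon^{1/5}N\qquad\text{for all }0\le r\le\ell.
\end{equation}

\textbf{Step 3: Comparison with the step \(|t|G\).}
Let \(q_t=(s^2t+\alpha)e^{-s^2t^2/2}\) and \(q=q_{|t|}\ge|q_t|\). Since
\(\alpha\le C/\ell\), Lemma~\ref{lem: factor} and Lemma~\ref{lem: orbit}(ii) give
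\begin{align}
	|\Delta_\omega(D)+\alpha-\phi_\omega(P)q_t|&\le C\epsilon s^2\ell,\label{eq: low}\\
	|\Delta_\omega(D)+\alpha|&\le Cs(s\ell)^{-1/4}\qquad\text{if }s\ell\ge1.\label{eq: high}
\end{align}
We use \eqref{eq: low} for \(s\ell\le\epsilon^{-4/5}\) and \eqref{eq: high} otherwise.
With \(\theta_\omega=\phi_\omega(P)\mathbf 1_{s\ell\le\epsilon^{-4/5}}\) and
\eqref{eq: error} this gives
\begin{equation}\label{eq: upper}
	N\le\int(\theta_\omega q_t-\alpha)\,d\rho+C\epsilon^{1/5}N.
\end{equation}
The bounds \eqref{eq: low} and \eqref{eq: high} also hold for the step \(|t|G\), with
\((P,t,\ell)\) replaced by \((0,|t|,|t|)\). Moreover \(q\le Cs(s|t|)^{-1/4}\) if
\(s|t|\ge1\). Hence \(\Delta_\omega(|t|G)\ge q-\alpha-Ce_\epsilon(s,|t|)\). As \(N\) is the
maximum,
\[
	N\ge\int(q-\alpha)\,d\rho-C\epsilon^{1/5}N.
\]
We combine this with \eqref{eq: upper} and use
\(q-\theta_\omega q_t\ge(1-|\phi_\omega(P)|)q\). Lemma~\ref{lem: orbit}(i) then gives
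\begin{equation}\label{eq: small}
	\int\zeta(s\|P\|)\,q\,d\rho\le C\epsilon^{1/5}N.
\end{equation}

\textbf{Step 4: The step points downhill.}
Suppose that \(t\le0\). Then
\[
	\theta_\omega q_t-\alpha\le-\theta_\omega s^2|t|e^{-s^2t^2/2}\le q\,\mathbf 1_{\theta_\omega<0}.
\]
Because \(\phi_\omega(P)\ge1-s^2\|P\|^2/2\), the indicator is at most
\(\zeta(s\|P\|)\). Now \eqref{eq: upper} and \eqref{eq: small} give
\(N\le C\epsilon^{1/5}N\), which is false for small \(\epsilon\). So \(t>0\).

\textbf{Step 5: The orthogonal part is small.}
We claim that \(I:=\int\zeta(s\ell)\,q\,d\rho\ge cN\). By \eqref{eq: upper},
\(\int(q-\alpha)\,d\rho\ge N/2\). Let \(u_0\in(0,1)\) be a small constant. On
\(\{s\ell>u_0\}\) we have \(q-\alpha\le u_0^{-2}\zeta(s\ell)q\). On \(\{s\ell\le u_0\}\) we
have \(q-\alpha\le s^2\ell\), and there are two cases.
\begin{itemize}
\item If \(\alpha\ell\ge u_0\), then \(q\ge\alpha/2\) on this set, so
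\(s^2\ell\le2u_0^{-1}\zeta(s\ell)q\).
\item If \(\alpha\ell<u_0\), let \(r=\ell/u_0\). Then \(\alpha r<1\) and
\(s^2\ell=u_0\zeta(sr)/r\) on this set. By \eqref{eq: tail} the set contributes at
most \(Cu_0N\), which is at most \(N/4\) for small \(u_0\).
\end{itemize}
In both cases \(N/4\le2u_0^{-2}I\), as claimed. Finally
\(\zeta(s\|P\|)\ge(\|P\|/\ell)^2\zeta(s\ell)\), so \eqref{eq: small} gives
\((\|P\|/\ell)^2\le C\epsilon^{1/5}\). Since \(t>0\), we conclude that
\(\|D/\ell-G\|\le\sqrt2\,\|P\|/\ell\le C\epsilon^{1/10}\).
\end{proof}

\subsection{Section~\ref{sec: muon}: Muon}

Let \(I_0\) be the \(m\times n\) matrix with ones on the diagonal and zeros elsewhere.

\begin{proof}[Proof of Theorem~\ref{thm: white}]
Let \(\Lambda=\lambda I\), \(\ell=\eta\sqrt n\) and \(\epsilon=n^{-1/2}\). For \(\|A\|=1\)
define
\[
	b_A(t)=\E\bigl\langle UAV^T,\nabla\gamma(tUAV^T)\bigr\rangle=-\int\partial_A\phi_\omega(tA)\,d\rho.
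\]
Let \(b(t)\) be the average of \(b_A(t)\) over \(A\) uniform on the unit sphere, and let
\(A_0=I_0/\sqrt n\).

The second term of \eqref{eq: decrease} has expectation zero for both rules,
because \(a\) is centered and independent of \(G\). The entries of \(G\) are iid
Gaussian. So \(G/\|G\|\) is uniform and independent of \(\|G\|\). Likewise \(\polar(G)\)
is distributed as \(UI_0V^T\) and independent of \(|G|\), and
\(\E|G|=\frac1n\E\|G\|_*\,I\). Therefore
\begin{equation}\label{eq: gains}
	\Gamma_{\mathrm{GD}}(t)=\frac{\E\|G\|}\lambda\,b(t),\qquad
	\Gamma_{\mathrm{Muon}}(\eta)=\chi_{m,n}\frac{\E\|G\|}\lambda\,b_{A_0}(\ell).
\end{equation}
By Lemma~\ref{lem: factor} with \(P=0\) and Lemma~\ref{lem: orbit}(ii),
\[
	\bigl|\partial_A\phi_\omega(\ell A)+s^2\ell e^{-s^2\ell^2/2}\bigr|\le Ce_{\|A\|_\op}(s,\ell).
\]
We have \(\|A_0\|_\op=\epsilon\). For uniform \(A\) we have
\(\E\|A\|_\op=\E\|Z\|_\op/\E\|Z\|\le C\epsilon\), since
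\(\E\|Z\|_\op\le\sqrt m+\sqrt n\) for a standard Gaussian matrix \(Z\) \cite{ds}. As
\(e_\epsilon\) is concave in \(\epsilon\), both \(b_{A_0}(\ell)\) and \(b(\ell)\) differ from
\(M=\int s^2\ell e^{-s^2\ell^2/2}d\rho>0\) by at most \(C\int e_\epsilon(s,\ell)\,d\rho\).

Gradient steps of random length pay for this error. Indeed, by
Lemma~\ref{lem: orbit}(i),
\[
	\int_0^rb(t)\,dt=\E_A\int\bigl(1-\phi_\omega(rA)\bigr)d\rho\ge c\int\zeta(sr)\,d\rho.
\]
Let \(\nu_0\) be the mixture of the uniform distributions on
\((0,2^{-k}\epsilon^{4/5}\ell]\), \(k\ge0\), with weights proportional to \(2^{-k/4}\).
Lemma~\ref{lem: scalar}(a) and (b) give
\(\int e_\epsilon(s,\ell)\,d\rho\le C\epsilon^{1/5}\int b\,d\nu_0\). So for an absolute
constant \(C_1\),
\[
	\max\{|b_{A_0}(\ell)|,M\}\le b(\ell)+C_1\epsilon^{1/5}\int b\,d\nu_0=(1+C_1\epsilon^{1/5})\int b\,d\nu,
\]
where \(\nu\) is the normalized sum of the point mass at \(\ell\) and
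\(C_1\epsilon^{1/5}\nu_0\). It does not depend on the prior, and \eqref{eq: gains}
yields the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: aniso}]
By homogeneity let \(\sigma=1\). We may assume that \(n\) exceeds a large constant. Let
\(G_0=I_0\diag(1,\frac1n,\dots,\frac1n)\), and consider the random gradient
\(G=UG_0V^T\) with polar factor \(Q=UI_0V^T\). Put \(N(G)=\sup_D\Delta(a,G;D)\) and
\(N=\E N(G)\). It suffices to prove
\begin{equation}\label{eq: goal}
	\E\,\Delta(a,G;\eta Q)\le C(1+\log\kappa)N/\sqrt n.
\end{equation}
Write \(\alpha=a/K(0)\), \(\ell=\eta\sqrt n\), \(\tilde\omega=\Lambda^{-1}\omega\) and
\(\tilde s=s(\tilde\omega)\).

The function \(f(r)=\gamma(r\Lambda^{-1}G)\) satisfies
\(f'(r)-\alpha f(r)=\Delta(a,G;r\Lambda^{-1}G)\le N(G)\). So
\(\int(1-\phi_{\tilde\omega}(rG_0))\,d\rho=\E f(r)\le Nre^{\alpha r}\). Since
\(\|G_0\|\ge1\), we obtain as in \eqref{eq: tail}
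\begin{equation}\label{eq: tail tilde}
	\int\tilde s\psi(\tilde sr)\,d\rho\le CN\qquad\text{whenever }\alpha r\le1.
\end{equation}

Next, \(Q\) is independent of \(V\) and \(G=QV|G_0|V^T\). Hence
\(\E[G\mid Q]=\frac1n\|G_0\|_*\,Q\), where \(\|G_0\|_*\le2\). We apply
Lemma~\ref{lem: orbit}(ii) with \(I_0\) in the role of the frequency, for which
\(s(I_0)=m^{-1/2}\):
\[
	\bigl|\E\langle\tilde\omega,Q\rangle\sin\langle\omega,\eta Q\rangle\bigr|
	=|\partial_{\tilde\omega}\phi_{I_0}(\eta\omega)|\le C\sqrt n\,\tilde s\,\psi(s\ell).
\]
Together with Lemma~\ref{lem: orbit}(i) this gives
\[
	\E\,\Delta(a,G;\eta Q)\le\int\Bigl(\frac C{\sqrt n}\tilde s\psi(s\ell)-c\alpha\zeta(s\ell)\Bigr)d\rho.
\]
The ratio \(s/\tilde s\) lies between the extreme eigenvalues of \(\Lambda\). So the
non-zero frequencies split into at most \(1+\log_2\kappa\) sets, on each of which
\(\tilde s\ell_j\le s\ell\le2\tilde s\ell_j\) for a constant \(\ell_j>0\). On the \(j\)-th
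set the integrand is at most
\[
	\frac{2C}{\sqrt n}\tilde s\psi(\tilde s\ell_j)-c\alpha\zeta(\tilde s\ell_j)
	\le\frac{2C}{\sqrt n}\tilde s\psi\bigl(\tilde s\min\{\ell_j,1/\alpha\}\bigr).
\]
This inequality is trivial if \(\alpha\ell_j\le1\). Otherwise it follows from
Lemma~\ref{lem: scalar}(c) and \(2C/\sqrt n\le c\). By \eqref{eq: tail tilde} each set
contributes at most \(CN/\sqrt n\), which proves \eqref{eq: goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: hidden}]
(a) Let \(u_i,v_i\) be the columns of \(U,V\). Then \(G=\sum_ig_iu_iv_i^T\), where \(g\) is
the gradient of \(\mathbf f\) at \(\diag(U^TWV)\). Condition on \(U,V\) in addition to
\((a,G)\). By Proposition~\ref{prop: adam}, a step is optimal if and only if
\(u_i^TDv_i=\eta g_i/(|g_i|+\frac a{\eta n})\) for all \(i\). The stated \(D\) has this
property and is a function of \((a,G)\) alone. So it remains optimal when \(U,V\) are
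averaged out.

(b) Given \(\Sigma=XX^T\), the prior is Gaussian with
\(K(D)=e^{-\tr(D\Sigma D^T)/2}\) and \(\Lambda D=D\Sigma\). By \eqref{eq: decrease}, the
step \(D_t\) maximizes
\[
	\bigl(a+\langle tG,D\rangle\bigr)\,\E\bigl[e^{-\tr(D\Sigma D^T)/2}\bigm|a,\ \nabla\Cost(W)=tG\bigr].
\]
Given \(\Sigma\), the value \(a\) is standard normal and independent of the gradient,
whose rows are iid \(\mathcal N(0,\Sigma)\). With the Wishart density of \(\Sigma\),
Bayes' formula shows that the posterior density of \(S=\Sigma/t\) is proportional to
\[
	(\det S)^{\frac{k-m-n-1}2}e^{-th(S)/2},\qquad
	h(S)=\tr(S+S^{-1}|G|^2)=2\|G\|_*+\bigl\|S^{1/2}-S^{-1/2}|G|\bigr\|^2.
\]
The function \(h\) has the unique minimizer \(|G|\), and it dominates a positive
multiple of \(\tr(S+S^{-1})\). By Laplace's method, \(S\to|G|\) in probability and
\(\E\tr S^{-1}\) stays bounded as \(t\to\infty\).

Now \(\sqrt tD_t\) maximizes
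\(F_t(Y)=(a/\sqrt t+\langle G,Y\rangle)\,\E e^{-\tr(YSY^T)/2}\). This function
converges locally uniformly to \(F(Y)=\langle G,Y\rangle e^{-\tr(Y|G|Y^T)/2}\). It also
tends to zero as \(\|Y\|\to\infty\), uniformly in large \(t\), because
\(e^{-\tr(YSY^T)/2}\le2\tr(S^{-1})/\|Y\|^2\). Substituting \(Y'=Y|G|^{1/2}\) gives
\(F=\langle G|G|^{-1/2},Y'\rangle e^{-\|Y'\|^2/2}\), whose unique maximizer is the unit
vector in direction \(G|G|^{-1/2}\). This corresponds to
\(Y=\polar(G)/\sqrt{\|G\|_*}\), and the maximum is positive. So maximizers of \(F_t\)
exist for large \(t\) and converge to this point.
\end{proof}

\section{Technical}\label{sec: technical}

\subsection{The Fourier transform of an orbit}

Part (iii) of the next lemma adapts the Stein identity of Meckes \cite{meckes} to
two linear functions and two Haar matrices. Parts (i) and (ii) cover the high
frequencies.

\begin{lemma}[Orbit estimates]\label{lem: orbit}
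Let \(m\ge n\) and \(m\ge4\). For all \(\omega,A,D\in\R^{m\times n}\),
\begin{enumerate}[label=(\roman*)]
\item \(1-|\phi_\omega(D)|\ge c\,\zeta(s\|D\|)\),
\item \(|\partial_A\phi_\omega(D)|\le Cs\|A\|\,\psi(s\|D\|)\),
\item \(|\partial_A\phi_\omega(D)+s^2\langle A,D\rangle\phi_\omega(D)|\le Cs^2\|A\|_\op\|D\|\).
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume \(\omega,D\ne0\). Define the \(m\times m\) matrices \(B=DV^T\omega^T\) and
\(B'=AV^T\omega^T\), and let \(Y=\tr(UB)\) and \(X=\tr(UB')\). Then
\[
	\phi_\omega(D)=\E\cos Y,\quad\partial_A\phi_\omega(D)=-\E X\sin Y,\quad
	\E Y^2=\tfrac1m\E\|B\|^2=s^2\|D\|^2,
\]
and likewise \(\E X^2=\frac1m\E\|B'\|^2=s^2\|A\|^2\). Conditionally on \(V\), we may
multiply \(B\) and \(B'\) by the same orthogonal matrices on both sides. This preserves
their norms, their inner product and the law of \((X,Y)\). So we assume
\(B=\diag(b_1,\dots,b_m)\) with \(b_1\ge\dots\ge b_m\ge0\), and write \(M=UB\), \(M'=UB'\).

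\textbf{Step 1: Planar rotations.}
Replace \(U\) by \(OU\), where \(O\) rotates the coordinate planes \((p,q)=(2j-1,2j)\),
\(j\le m/2\), by independent uniform angles \(\vartheta_j\). This does not change the law
of \(U\). With \(e_j=(\cos\vartheta_j,\sin\vartheta_j)\), our two variables become
\[
	Y=y_0+\sum_{j\ge1}\langle e_j,y_j\rangle,\qquad X=x_0+\sum_{j\ge1}\langle e_j,x_j\rangle.
\]
Here \(y_j=(M_{pp}+M_{qq},M_{pq}-M_{qp})\), while \(y_0=M_{mm}\) for odd \(m\) and \(y_0=0\)
otherwise. The \(x_j\) are defined in the same way from \(M'\). Put
\(R^2=\sum_{j\ge1}\|y_j\|^2\) and \(T^2=x_0^2+\sum_{j\ge1}\|x_j\|^2\). Then
\(\E T^2\le2\E X^2\).

In terms of Bessel functions, \(\E_\vartheta e^{i\langle e_j,y_j\rangle}=J_0(\|y_j\|)\)
and
\(|\E_\vartheta\langle e_j,x_j\rangle e^{i\langle e_j,y_j\rangle}|\le\|x_j\||J_1(\|y_j\|)|\).
There is \(c_0>0\) such that
\[
	|J_0(r)|\le(1+c_0r^2)^{-1/4},\qquad|J_1(r)|\le Cr(1+c_0r^2)^{-3/4}.
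\]
This follows from \(J_0(r)=1-r^2/4+O(r^4)\) and \(J_1(r)=O(r)\) at zero, \(|J_0|<1\) on
\((0,\infty)\), and \(J_0,J_1=O(r^{-1/2})\) at infinity. Let
\(L=\sum_{j\ge1}\log(1+c_0\|y_j\|^2)\ge\log(1+c_0R^2)\). By independence of the angles,
Cauchy--Schwarz and \(\frac u{1+u}\le\log(1+u)\),
\begin{equation}\label{eq: bessel}
	|\E_\vartheta e^{iY}|\le(1+c_0R^2)^{-1/4},\qquad
	|\E_\vartheta Xe^{iY}|\le CT\sqrt{1+L}\,e^{-L/4}\le CTR^{-1/4}.
\end{equation}

\textbf{Step 2: A negative moment.}
We claim that
\begin{equation}\label{eq: negative}
	\E R^{-1/2}\le C(s\|D\|)^{-1/2}.
\end{equation}
Let \(\xi_k\) be a coordinate of a uniform unit vector in \(\R^k\). For \(k\ge3\) its
density is at most \(C\sqrt k\). A real random variable \(z\) with density at most \(f\)
satisfies \(\E|z|^{-1/2}\le C\sqrt f\). In particular \(\E|\xi_k|^{-1/2}\le Ck^{1/4}\),
which also holds for \(k=1,2\) by inspection.

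For a plane \((p,q)\) with \(b_p>0\), let \(z_p=U_{pp}+(b_q/b_p)U_{qq}\). Given \(V\) and the
\(q\)-th column of \(U\), the entry \(U_{pp}\) is distributed as
\((1-U_{pq}^2)^{1/2}\xi_{m-1}\). Since \(\E(1-\xi_m^2)^{-1}=\frac{m-2}{m-3}\le2\), we get
\[
	\E\bigl[|z_p|^{-1/2}\bigm|V\bigr]\le Cm^{1/4}\,\E(1-U_{pq}^2)^{-1/4}\le Cm^{1/4}.
\]
Summing over these planes, \(R^2\ge\sum_pb_p^2z_p^2\), and \(\sum_pb_p^2\ge\|B\|^2/3\)
because the \(b_i\) decrease. Jensen's inequality for \(u\mapsto u^{-1/4}\), with weights
proportional to \(b_p^2\), gives \(\E[R^{-1/2}\mid V]\le Cm^{1/4}\|B\|^{-1/2}\). Next,
\(\|B\|^2\) is distributed as \(\sum_{i,j}\sigma_i(D)^2\sigma_j(\omega)^2V_{ij}^2\). The
same use of Jensen's inequality gives
\(\E\|B\|^{-1/2}\le Cn^{1/4}(\|D\|\|\omega\|)^{-1/2}\). This proves
\eqref{eq: negative}.

\textbf{Step 3: Proof of (i) and (ii).}
By \eqref{eq: negative} and Markov's inequality, \(R\ge cs\|D\|\) with probability at
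least \(\frac12\). The first bound in \eqref{eq: bessel} then gives (i). The second
one, with Cauchy--Schwarz and \eqref{eq: negative}, gives
\(|\E X\sin Y|\le Cs\|A\|(s\|D\|)^{-1/4}\). Since also
\(|\E X\sin Y|\le\E|XY|\le s^2\|A\|\|D\|\), we obtain (ii).

\textbf{Step 4: Proof of (iii).}
We return to the unrotated \(X=\tr M'\) and \(Y=\tr M\). For \(p<q\), let \(E_{pq}\) be the
skew-symmetric matrix with entry \(1\) at \((p,q)\), entry \(-1\) at \((q,p)\) and zeros
elsewhere. Let \(\mathcal D_{pq}f(U)=\frac d{dt}f(e^{tE_{pq}}U)|_{t=0}\). Haar
invariance gives \(\E\mathcal D_{pq}f=0\), and \(\sum_{p<q}E_{pq}^2=-(m-1)I\) gives
\(\sum_{p<q}\mathcal D_{pq}^2X=-(m-1)X\). Integration by parts yields
\[
	\E X\sin Y=\E\,\tau\cos Y,\qquad
	\tau=\frac1{m-1}\sum_{p<q}\mathcal D_{pq}X\,\mathcal D_{pq}Y=\frac{\langle B',B\rangle-\tr(M'M)}{m-1}.
\]
It remains to show that \(\E|\tau-s^2\langle A,D\rangle|\le Cs^2\|A\|_\op\|D\|\).

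We have \(\langle B',B\rangle=\sum_j\sigma_j(\omega)^2\,v_j^TD^TAv_j\), where each \(v_j\)
is a uniform unit vector in \(\R^n\). For such a vector, \(v^THv\) has mean \(\tr(H)/n\)
and variance at most \(2\|H\|^2/n^2\). Hence
\[
	\E\bigl|\langle B',B\rangle-ms^2\langle A,D\rangle\bigr|\le\sqrt2\,ms^2\|D^TA\|\le\sqrt2\,ms^2\|A\|_\op\|D\|.
\]
Further, \(\tr(M'M)=\sum_ib_i\sum_{j,k}B'_{jk}U_{ij}U_{ki}\). For fixed \(i\), the
products \(U_{ij}U_{ki}\) are orthogonal in \(L^2\), as one sees by flipping the sign of a
column or a row. Each has second moment at most \(\E\xi_m^4\le3/m^2\). With
\(\sum_ib_i\le\sqrt m\|B\|\) and \(\|A\|\le\sqrt m\|A\|_\op\), we get
\[
	\E|\tr(M'M)|\le\sqrt{3/m}\;\E\|B\|\|B'\|\le\sqrt{3m}\,s^2\|A\|\|D\|\le\sqrt3\,ms^2\|A\|_\op\|D\|.
\]
Finally, replacing \(\frac m{m-1}s^2\langle A,D\rangle\) by \(s^2\langle A,D\rangle\) costs at
most \(s^2\|A\|_\op\|D\|\).
\end{proof}

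\begin{lemma}[Splitting off a Gaussian factor]\label{lem: factor}
Let \(m\ge4\), \(\|G\|=1\), \(\epsilon=\|G\|_\op\), \(P\perp G\), \(t\in\R\) and
\(\ell=\|P+tG\|\). Then
\begin{align*}
	\bigl|\phi_\omega(P+tG)-\phi_\omega(P)e^{-s^2t^2/2}\bigr|&\le C\epsilon s^2\ell^2,\\
	\bigl|\partial_G\phi_\omega(P+tG)+s^2t\,\phi_\omega(P)e^{-s^2t^2/2}\bigr|&\le C\epsilon s^2\ell.
\end{align*}
\end{lemma}

\begin{proof}
Let \(h(u)=\phi_\omega(P+uG)\). By Lemma~\ref{lem: orbit}(iii),
\(|h'(u)+s^2uh(u)|\le C\epsilon s^2\ell\) for \(|u|\le|t|\). Variation of constants and
\(t^2-u^2\ge|t|(|t|-u)\) for \(0\le u\le|t|\) give
\[
	\bigl|h(t)-h(0)e^{-s^2t^2/2}\bigr|\le C\epsilon s^2\ell\int_0^{|t|}e^{-s^2(t^2-u^2)/2}du
	\le C\epsilon s^2\ell\min\Bigl\{|t|,\frac2{s^2|t|}\Bigr\}.
\]
The first entry of the minimum gives the first claim. The second entry, together
with the differential inequality at \(u=t\), gives the second claim.
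\end{proof}

\subsection{Scalar inequalities}

\begin{lemma}\label{lem: scalar}
Let \(s\ge0\), \(t>0\), \(\epsilon>0\) and \(t_k=2^{-k}t\). Then
\begin{enumerate}[label=(\alph*)]
\item \(s\psi(st)\le2\sum_{k\ge0}2^{-k/4}\zeta(st_k)/t_k\),
\item \(e_\epsilon(s,t)=\epsilon^{1/5}s\psi(\epsilon^{4/5}st)\),
\item \(s\psi(st)\le(\alpha t)^{-1/4}\bigl(\alpha\zeta(st)+s\psi(s/\alpha)\bigr)\) if
\(\alpha t\ge1\).
\end{enumerate}
\end{lemma}

\begin{proof}
With \(u=st\) we have \(s\psi(st)=\min\{u^2,u^{3/4}\}/t\). For (a), keep only the term
\(k=0\) if \(u\le1\). If \(2^k<u\le2^{k+1}\), keep only the \(k\)-th term, which equals
\(2^{3k/4}/t\). Part (b) follows by inserting the definition of \(\psi\). For (c), if
\(s\ge\alpha\), then \(s\psi(st)=(\alpha t)^{-1/4}s\psi(s/\alpha)\). If \(s<\alpha\), then
\(u<\alpha t\), and so \(\min\{u^2,u^{3/4}\}\le(\alpha t)^{3/4}\zeta(u)\).
\end{proof}

\end{document}
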